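# On the best accuracy of the policy function attainable with an inexact Bellman operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, how accurately the optimal policy of a stochastic dynamic program can be recovered when its Bellman operator and the associated maximization are available only with an error of order ε. The constraints are convex, the return function is bounded and strongly concave in the current state, and the discount factor β is at least 1/2. Under these assumptions alone, no procedure improves the order $(\varepsilon/(1-\beta))^{1/2}$ obtained by Maldonado and Svaiter. If optimal choices keep a small fixed distance from the boundary of the state space, the best order uniformly in β is $\varepsilon^{1/4}$. Constraints may bind and no differentiability is needed. The Bellman method attains this order when it is stopped early, and continuing the iteration can raise its error to a constant. This deterioration does not occur if the iterates are kept concave.

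Keywords: Stochastic dynamic programming, inexact value iteration, lower bounds, stopping rules

JEL Classification Numbers: C61, C63

## 1 Introduction

A computer implementation of the Bellman method makes an error at every iteration. Maldonado and Svaiter [9] studied the effect of these errors when the return function is bounded and strongly concave with modulus η. They showed that errors of size ε in the operator produce a limiting policy error of at most $[4\varepsilon/(\eta(1-\beta))]^{1/2}$, where β is the discount factor. This estimate is no longer small when $1-\beta$ is comparable to ε. We ask how far it can be improved, by a better analysis or by a different algorithm.

We show that the best worst-case error is, up to absolute constant factors,

$$
\left[\frac1\eta\,\min\left\{K,\ \frac{\varepsilon}{1-\beta+\rho\sqrt{\eta\varepsilon}/K}\right\}\right]^{1/2}.
$$

Here $K$ bounds the oscillation of the return function, and $\rho\ge0$ is a lower bound on the distance from optimal choices to the boundary of the state space. The result holds for $\beta\ge1/2$, $\varepsilon\le K/2$ and $\rho\le\frac14\sqrt{K/\eta}$. The lower bound covers every procedure, however often it calls the inexact operator.

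For $\rho=0$, the bound of [9] therefore has the optimal order. For fixed $\rho>0$, the error can be made $O(\varepsilon^{1/4})$ uniformly in β. The usual inexact Bellman method achieves this, provided that for β near one it is stopped after about $\varepsilon^{-1/2}$ steps. In a quadratic example, iterating until $\beta^n$ falls below ε, as the criterion of [9] suggests, can leave an error that does not vanish with ε. With concave iterates, early stopping is unnecessary.

The closest later works are Maldonado and Svaiter [10], on Hölder continuity of the policy in the value function, and Li [8], on computable policy bounds without interior solutions. To our knowledge, the available bounds for this class of problems diverge as $\beta\to1$ when expressed through the one-step error. Santos and Vigo-Aguiar [15] and Santos [14] treat smooth problems with interior solutions. Bray [1] obtains faster convergence of exact iteration from ergodicity, which we do not assume.

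For general Markov decision problems, the classical bound on the loss of value under approximate value iteration is tight (Scherrer and Lesner [16]). A shorter planning horizon is also known to limit the effect of approximation errors (Petrik and Scherrer [13], Jiang *et al.* [5]), as early stopping does in inverse problems [2]. Concavity-preserving schemes were proposed by Judd and Solnick [6] and Fukushima and Waki [3].

Our condition $\rho>0$ is related to extended relatively complete recourse in stochastic programming (Girardeau *et al.* [4]). Leclère [7] combines such a recourse condition with reachability to bound the slopes of cutting planes uniformly in β. We need no reachability assumption.

Two ideas in the proofs are classical. One is the comparison of two optimal plans with their average, from turnpike theory (McKenzie [11]). The other is the use of two indistinguishable problems, from optimal recovery [12]. The additional step is to mix the average plan with a small amount of a third plan. Concavity then turns the distance ρ into extra discounting whenever the two plans are close.

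Section 2 sets out the model. Section 3 gives the optimal accuracy and a stopping rule that attains it. Section 4 examines what happens when the iteration continues. Section 5 concludes, and the appendix contains the proofs.

## 2 The framework

We use the setting of [9]. The state lies in a convex Borel set $X\subset\mathbb R^l$. The shock lies in a compact set $Z\subset\mathbb R^k$ and follows a Feller transition function $Q$. At $(x,z)$ one chooses the next state $y\in\Gamma(x,z)\subset X$ and receives $F(x,y,z)$. Returns are discounted by $\beta\in(0,1)$.

**Hypothesis 1.** Γ is continuous, with nonempty compact values, and $\Gamma(\cdot,z)$ has a convex graph for each $z$.

**Hypothesis 2.** $F$ is continuous on the graph of Γ. There are $K,\eta>0$ such that $\sup F-\inf F\le K$ and $F(x,y,z)+\frac\eta2|x|^2$ is concave in $(x,y)$.

Let $C(X\times Z)$ be the space of bounded continuous functions, with the supremum norm $\|\cdot\|$. We call such a function *concave* if it is concave in $x$. The Bellman operator is

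$$
TV(x,z)=\max_{y\in\Gamma(x,z)}\Big\{F(x,y,z)+\beta\int_ZV(y,z')\,Q(z,dz')\Big\}.\tag{1}
$$

Under Hypotheses 1 and 2, $T$ is a β-contraction of $C(X\times Z)$ that preserves concavity [17, Chapter 9]. Its fixed point $v$ is strongly concave [9, Lemma 3.1]. Hence for $V=v$ the maximizer in (1) is unique. This is the optimal policy $g(x,z)$.

Let $X_\rho$ be the set of points $y$ such that the closed ball with center $y$ and radius ρ lies in $X$.

**Hypothesis 3.** For a given $\rho\ge0$, we have $g(x,z)\in X_\rho$ for all $(x,z)$.

For $\rho=0$ this imposes nothing. For $\rho>0$ it allows $g(x,z)$ to lie on the boundary of $\Gamma(x,z)$, which may even have empty interior. It can be checked from the data. Suppose that choices are confined to a set $Y$, and that the model is defined and computed on a set $X$ containing the closed ρ-neighborhood of $Y$. Then Hypothesis 3 holds, whichever constraints bind.

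A selection of Γ is *τ-greedy for $V$* if it attains the maximum in (1) within τ at every $(x,z)$. The numerical errors are those of [9, Section 4].

**Hypothesis 4.** We are given an *implementation* $(\widetilde T,\widetilde G)$. For every $V\in C(X\times Z)$, it returns $\widetilde TV\in C(X\times Z)$ with $\|\widetilde TV-TV\|\le\varepsilon$, and a policy $\widetilde GV$ that is τ-greedy for $V$.

An *ε-sequence* is a sequence in $C(X\times Z)$ with

$$
\tilde v_0=0,\qquad \|\tilde v_{n+1}-T\tilde v_n\|\le\varepsilon .
$$

We write $\tilde g_n$ for any τ-greedy policy for $\tilde v_n$. The inexact Bellman method is the case $\tilde v_n=\widetilde T^n0$, $\tilde g_n=\widetilde G\tilde v_n$. Finally, put

$$
H_n=\sum_{t=0}^{n-1}\beta^t,\qquad H_\infty=\frac1{1-\beta},\qquad \gamma=\frac{\rho\sqrt{\eta\varepsilon}}{K},\qquad t_\pm=\max\{\pm t,0\}.
$$

## 3 The main result

A *procedure* is any rule that produces an estimate of $g$ from the implementation and from all data of the problem other than $F$. Its computations and its number of calls to $\widetilde T$ and $\widetilde G$ are unrestricted.

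Define the stopping time

$$
N=\begin{cases}\lceil 25/\gamma\rceil&\text{if }\gamma>1-\beta,\\ \min\{n:K\beta^n\le\varepsilon\}&\text{otherwise.}\end{cases}\tag{2}
$$

**The main theorem.** *Let $1/2\le\beta<1$, $0<\varepsilon\le K/2$, $\tau=2\varepsilon$, and*

$$
R=\left[\frac1\eta\min\Big\{K,\frac{\varepsilon}{1-\beta+\gamma}\Big\}\right]^{1/2}.
$$

*(a) Under Hypotheses 1–4, the inexact Bellman method satisfies $\|g-\tilde g_N\|\le30R$.*

*(b) Let $0\le\rho\le\frac14\sqrt{K/\eta}$. There are two problems satisfying Hypotheses 1–3, with a scalar state and two shock values, that differ only in their return functions $F,F^*$ and for which*

$$
\|F-F^*\|\le\varepsilon,\qquad \|g-g^*\|\ge R/64 .
$$

*They have a common implementation. Given this implementation, every procedure has error at least $R/128$ on one of them.*

The hypotheses always force $\rho\le\sqrt{2K/\eta}$, so the restriction in (b) narrows the range of ρ only by a constant factor. Part (a) follows from a bound that holds at every step.

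**Theorem 3.1.** *Under Hypotheses 1–3, for all $\varepsilon,\tau\ge0$ and $n\ge1$, every ε-sequence satisfies*

$$
\|g-\tilde g_n\|^2\le\frac4\eta\left[2\varepsilon H_n+\min\Big\{\frac{K\beta^n}{1-\beta},\ \frac{1400K^2}{\eta\rho^2n}\Big\}+\frac\tau\beta\right].
$$

*For $\rho=0$ the second entry of the minimum is read as $+\infty$.*

In particular, when $\rho>0$, exact iteration has policy error $O(n^{-1/2})$ uniformly in β.

The problems in part (b) depend on ε and β. The exponent $1/4$ in ε and the exponent $1/2$ in $n$ already occur in one deterministic model.

**Theorem 3.2.** *Let $X=[-4,4]$, $\Gamma\equiv[-1,1]$ and*

$$
F(x,y)=-\tfrac12x^2-(x_++x_-^2-y)_+-\tfrac12(y-x-2)_+^2 .
$$

*Hypotheses 1–3 hold with $\eta=1/2$ and $\rho=3$. There is an absolute constant $c>0$ such that, for every $\beta\in[1/2,1)$:*

*(a) For each $\varepsilon\in(0,1]$, some $F^*$ satisfying Hypothesis 2 with $\eta=1/2$ has*

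$$
\|F-F^*\|\le\varepsilon,\qquad\|g-g^*\|\ge c\left[\frac{\varepsilon}{1-\beta+\sqrt\varepsilon}\right]^{1/2}.
$$

*(b) The exact greedy policy $g_n$ for $T^n0$ satisfies $\|g-g_n\|\ge c/\sqrt n$ for $1\le n\le1/(1-\beta)$.*

## 4 Robustness under continued iteration

The term $\varepsilon H_n$ in Theorem 3.1 increases with $n$. The next result shows that the error itself can grow in this way.

**Proposition 4.1.** *Consider the deterministic problem*

$$
X=[-2,2],\qquad\Gamma(x)=[x/2,1],\qquad F(x,y)=-\tfrac12x^2-\tfrac12(x+y)^2,
$$

*which satisfies Hypotheses 1–3 with $\eta=\rho=1$. For every $\beta\in[1/2,1)$ and $\varepsilon\in(0,1]$ there is an implementation with $\tau=0$ for which the inexact Bellman method satisfies*

$$
\|g-\tilde g_n\|\ge\tfrac1{16}\min\{1,\sqrt{\varepsilon H_n}\}\qquad\text{for all }n\ge1 .
$$

*The operator $\widetilde T$ is monotone, and $\widetilde T(V+a)=\widetilde TV+\beta a$ for constants $a$.*

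**Remark.** Take $\beta=1-\varepsilon$ with ε small. At the stopping time (2) the error is $O(\varepsilon^{1/4})$. For every $n\ge1/\varepsilon$ it exceeds $1/23$.

Monotonicity and discounting thus do not prevent the deterioration. Concavity of the iterates does.

**Theorem 4.2.** *Assume Hypotheses 1–3 and $0<\varepsilon\le K/2$. Every ε-sequence of concave functions satisfies, for $n\ge1$,*

$$
\|g-\tilde g_n\|^2\le\frac4\eta\left[\frac{5\varepsilon}{1-\beta+\gamma/4}+\frac{K\beta^n}{1-\beta}+\frac\tau\beta\right].\tag{3}
$$

*If $\rho>0$, it also satisfies*

$$
\|g-\tilde g_n\|^2\le\frac4\eta\left[\max\Big\{\frac{83K}{\rho}\sqrt{\frac\varepsilon\eta},\ \frac{1400K^2}{\eta\rho^2n}\Big\}+\frac\tau\beta\right].\tag{4}
$$

**Remark.** Any implementation can be modified to give concave iterates. If $\tilde v_n$ is concave, so is $T\tilde v_n$. Hence some concave member of $C(X\times Z)$ lies within ε of $\widetilde T\tilde v_n$. Taking any such function as $\tilde v_{n+1}$ produces a concave $2\varepsilon$-sequence.

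The same argument gives a bound from the Bellman residual, however the approximation was obtained.

**Corollary 4.3.** *Assume Hypotheses 1–3 and $0<\varepsilon\le K/2$. Let $V\in C(X\times Z)$ be concave, with $\|TV-V-a\|\le\varepsilon$ for some constant $a$. Every τ-greedy policy $h$ for $V$ satisfies*

$$
\|g-h\|^2\le\frac4\eta\left[\frac{5\varepsilon}{1-\beta+\gamma/4}+\frac\tau\beta\right].
$$

## 5 Conclusions

In the parameter range of the main theorem, the bound of [9] for inexact computation can be improved by replacing $1-\beta$ with $1-\beta+\rho\sqrt{\eta\varepsilon}/K$. Apart from constants and the trivial bound given by the size of the state space, no procedure does better in the worst case. The improvement is obtained by stopping early or by keeping the iterates concave, and it can be lost if neither is done.

The constants do not depend on the dimension or on the shock process. They have not been optimized, so the gain over [9] appears when $1-\beta$ is small relative to $\rho\sqrt{\eta\varepsilon}/K$.

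## A Appendix

Hypotheses 1–3 are assumed in Lemmas A.1–A.5. If $y\in\Gamma(x,z)$ and $y'\in\Gamma(x',z)$, then $\bar y=(y+y')/2$ is feasible at $m=(x+x')/2$, and

$$
2F(m,\bar y,z)\ge F(x,y,z)+F(x',y',z)+\tfrac\eta4|x-x'|^2.\tag{5}
$$

It follows that

$$
2\rho\le\operatorname{diam}X\le\Delta:=\sqrt{8K/\eta}.
$$

In particular, $\gamma\le1$ when $\varepsilon\le K/2$.

We also use the following form of concavity. If $f$ is concave on $X$, $\theta\ge0$, and $x$, $w$ and $\hat w=w+\theta(w-x)$ lie in $X$, then

$$
(1+\theta)\,[f(x)-f(w)]\le f(x)-f(\hat w).\tag{6}
$$

For $\mu\in[0,1]$, $V\in C(X\times Z)$ and $x,x',u,u'\in X$, put $m=(x+x')/2$ and

$$
J_\mu(V;x,x',u,u',z)=V(x,z)-V(m+\mu(u-m),z)+v(x',z)-v(m+\mu(u'-m),z).
$$

Let $D_\mu(V)$ be the supremum of this expression over $x,x'\in X$, $u,u'\in X_\rho$ and $z\in Z$. It is finite. Taking all four points equal shows that it is nonnegative.

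In the next three lemmas, $V,W\in C(X\times Z)$ satisfy $\|W-TV\|\le\varepsilon$, where $\varepsilon\ge0$ is arbitrary. We fix $\mu\in[0,1]$ and write

$$
B=\beta D_\mu(V)+2\varepsilon+2\mu K .
$$

**Lemma A.1.** *For $0\le\nu\le\mu$, $z\in Z$ and all $x,x',u,u'\in X$,*

$$
J_\nu(W;x,x',u,u',z)\le B-\tfrac\eta4|x-x'|^2 .
$$

**Proof.** If $\nu<\mu$, replace $u$ by $m+(\nu/\mu)(u-m)\in X$, and likewise $u'$. So we may assume $\nu=\mu$.

Let $y$ attain $TV(x,z)$, let $y'=g(x',z)$, and let $\bar y$ be their midpoint. By Hypothesis 1, the choice $\bar y+\mu(g(u,z)-\bar y)$ is feasible at $m+\mu(u-m)$. By concavity of $F$, its return is at least $F(m,\bar y,z)-\mu K$. The same holds with $u'$ in place of $u$.

Use these two choices to bound $TV(m+\mu(u-m),z)$ and $v(m+\mu(u'-m),z)$ from below. This gives

$$
\begin{aligned}
J_\mu(TV;x,x',u,u',z)\le{}&F(x,y,z)+F(x',y',z)-2F(m,\bar y,z)+2\mu K\\
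&+\beta\int_ZJ_\mu\big(V;y,y',g(u,z),g(u',z),z'\big)\,Q(z,dz').
\end{aligned}
$$

By Hypothesis 3 the integrand is at most $D_\mu(V)$. Now apply (5), and note that replacing $TV$ by $W$ changes $J_\mu$ by at most $2\varepsilon$. ∎

Lemma A.1 allows $u,u'$ to range over all of $X$, whereas $D_\nu$ involves only $X_\rho$. This room gives the extra discounting.

**Lemma A.2.** *Suppose that $W$ is concave, $0<\nu\le\mu$, $r>0$ and $0\le\theta\le\nu\rho/(r+\nu\Delta)$. Then*

$$
D_\nu(W)\le\max\Big\{B-\eta r^2,\ \frac{B}{1+\theta}\Big\}.
$$

**Proof.** Fix $x,x'\in X$, $u,u'\in X_\rho$ and $z$. If $|x-x'|\ge2r$, Lemma A.1 gives $J_\nu\le B-\eta r^2$.

Otherwise let $w=m+\nu(u-m)$, so that $|w-x|\le r+\nu\Delta$. The point $\hat u=u+(\theta/\nu)(w-x)$ is within ρ of $u$, and hence lies in $X$. Moreover,

$$
m+\nu(\hat u-m)=w+\theta(w-x).
$$

Define $\hat u'$ from $x'$ and $u'$ in the same way. Applying (6) to $W$ and to $v$, and then Lemma A.1, we get

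$$
(1+\theta)J_\nu(W;x,x',u,u',z)\le J_\nu(W;x,x',\hat u,\hat u',z)\le B.\qquad∎
$$

**Lemma A.3.** *If $h$ is τ-greedy for $W$, which need not be concave, then*

$$
\|g-h\|^2\le\frac4\eta\Big(B+\frac\tau\beta\Big).
$$

**Proof.** Let $y=h(x,z)$, $y'=g(x,z)$ and $\bar y=(y+y')/2$. Compare $y$ with $\bar y$ in the maximization defining $TW(x,z)$. Compare $y'$ with $\bar y$ in the one defining $Tv(x,z)$. Adding the two inequalities and using concavity of $F(x,\cdot,z)$ gives

$$
-\tau\le\beta\int_Z\big[W(y,z')-W(\bar y,z')+v(y',z')-v(\bar y,z')\big]\,Q(z,dz').
$$

By Lemma A.1 with $\nu=0$, the integrand is at most $B-\frac\eta4|y-y'|^2$. ∎

**Lemma A.4.** *Let $S=\sup_{x,x',z}[v(x,z)-v(x',z)]$. Then $D_\mu(0)\le S\le K/(1-\beta)$ for all μ. If $\rho>0$, then also $S\le 3K\Delta/(2\rho)$.*

**Proof.** The inequality $D_\mu(0)\le S$ follows from the definitions. Let $y=g(x,z)$, $y'=g(x',z)$ and $\theta=\rho/\Delta$. The point $y'+\theta(y'-y)$ lies in $X$, so (6) gives $v(y,z')-v(y',z')\le S/(1+\theta)$ for every $z'$. The Bellman equation then yields

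$$
S\le K+\frac{\beta S}{1+\theta}.
$$

Hence $S\le K/(1-\beta)$. If $\rho>0$, we also get $S\le K(1+\theta)/\theta$, and $\theta\le1/2$. ∎

**Lemma A.5.** *Let $\rho>0$, $L=K/\rho$ and $0\le\varepsilon\le K/2$. Let $(\tilde v_n)$ be a concave ε-sequence. There are $\mu_n\in(0,1]$ such that $B_n=\beta D_{\mu_n}(\tilde v_n)+2\varepsilon+2\mu_nK$ satisfies*

$$
B_{n-1}\le\max\big\{83L\sqrt{\varepsilon/\eta},\ 1400L^2/(\eta n)\big\}\qquad(n\ge1).
$$

**Proof.** Define

$$
\frac1{s_n}=\frac1\Delta+\frac{n\eta}{48L},\qquad r_n=\max\{s_n,\sqrt{8\varepsilon/\eta}\},\qquad\mu_n=\frac{r_n^2}{\Delta^2}=\frac{\eta r_n^2}{8K}.
$$

The sequence $r_n$ is positive and nonincreasing, with $r_0=\Delta$. Since $\rho\le\Delta/2$, we have $\eta r_n\le\eta\Delta\le4L$. Therefore

$$
r_n-r_{n+1}\le s_n-s_{n+1}\le\frac{\eta r_n^2}{48L}\le\frac{r_n}{12}.\tag{7}
$$

We prove by induction that $D_{\mu_n}(\tilde v_n)\le24Lr_n$. Lemma A.4 covers $n=0$. Assume the claim for $n$. Since $2\varepsilon+2\mu_nK\le\eta r_n^2/2$, inequality (7) gives

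$$
B_n\le24Lr_n+\tfrac12\eta r_n^2\le24Lr_{n+1}+\eta r_n^2 .\tag{8}
$$

Apply Lemma A.2 with $V=\tilde v_n$, $W=\tilde v_{n+1}$, $\mu=\mu_n$, $\nu=\mu_{n+1}$ and $r=r_n$. Since $\nu\Delta\le r_n$, we may take

$$
\theta=\frac{\nu\rho}{2r_n}=\frac{\eta r_{n+1}^2}{16Lr_n}.
$$

By (7),

$$
24Lr_{n+1}\theta\ge\tfrac32\big(\tfrac{11}{12}\big)^3\eta r_n^2\ge\eta r_n^2 .
$$

Together with (8), this shows that both $B_n-\eta r_n^2$ and $B_n/(1+\theta)$ are at most $24Lr_{n+1}$. The induction is complete.

Finally, $\eta r_n^2\le4Lr_n\le5Lr_{n+1}$, so (8) gives $B_n\le29Lr_{n+1}$. The lemma follows from $s_n\le48L/(\eta n)$. ∎

### Proof of Theorem 3.1

Let $v_n=T^n0$. By the contraction property,

$$
\|\tilde v_n-Tv_{n-1}\|=\|\tilde v_n-v_n\|\le\varepsilon H_n .
$$

Apply Lemma A.3 with $V=v_{n-1}$, $W=\tilde v_n$ and error $\varepsilon H_n$. For every $\mu\in[0,1]$ we obtain

$$
\tfrac\eta4\|g-\tilde g_n\|^2\le\big[\beta D_\mu(v_{n-1})+2\mu K\big]+2\varepsilon H_n+\tau/\beta .
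$$

For $\mu=0$, Lemma A.1 gives $D_0(v_{j+1})\le\beta D_0(v_j)$. By Lemma A.4 the bracket is then at most $K\beta^n/(1-\beta)$.

If $\rho>0$, apply Lemma A.5 with $\varepsilon=0$ to the concave sequence $(v_n)$. For $\mu=\mu_{n-1}$ the bracket is at most $1400K^2/(\eta\rho^2n)$. ∎

### Proof of the main theorem

**(a)** We bound the bracket in Theorem 3.1 at $n=N$, using $\tau/\beta\le4\varepsilon$ and $\gamma\le1$.

If $\gamma>1-\beta$, then $25/\gamma\le N\le26/\gamma$ and $K^2/(\eta\rho^2)=\varepsilon/\gamma^2$. The bracket is at most $(52+56+4)\varepsilon/\gamma$. If $\gamma\le1-\beta$, it is at most $7\varepsilon/(1-\beta)$. In both cases

$$
\|g-\tilde g_N\|^2\le\frac{896\,\varepsilon}{\eta(1-\beta+\gamma)}.
$$

Also $\|g-\tilde g_N\|^2\le\Delta^2=8K/\eta$. This proves (a).

**(b)** Divide states by $\frac12\sqrt{K/\eta}$ and returns by $K/4$. This leaves γ unchanged and rescales $R$ and policy errors equally. So we may assume $\eta=1$, $K=4$ and $\rho\le1/2$.

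*The two problems.* The function $a\mapsto a^2/(1-\beta+\rho a)$ is continuous and increasing, and it vanishes at 0. Choose $a\in(0,\sqrt\varepsilon]$ so that, with $\zeta=\sqrt{1-\beta+\rho a}$ and $s=a/\zeta$,

$$
s^2=\min\Big\{\frac14,\ \frac{\varepsilon}{1-\beta+\rho\sqrt\varepsilon}\Big\}.
$$

Then $s\ge R/4$. From $4a^2\le\zeta^2\le(1+a)/2$ we get $a<1/2$ and $\zeta<1$.

Let $X=[-1,1]$ and $Z=\{0,1\}$, with $Q(z,\{0\})=1$ for both values of $z$. Put $\ell(x)=\max\{x,-\zeta x\}\in[0,1]$ and define

$$
\begin{aligned}
\Gamma(x,0)&=[(\ell(x)-\rho)_+,\,1-\rho],& F(x,y,0)&=-\tfrac12x^2-\rho^{-1}(\ell(x)-y)_+,\\
\Gamma(x,1)&=[-1+\rho,\,1-\rho],& F(x,y,1)&=-\tfrac12x^2-\beta sy .
\end{aligned}
$$

Here and below, terms containing $\rho^{-1}$ are omitted when $\rho=0$. The second return function is

$$
F^*(x,y,0)=F(x,y,0)-\beta a(a-y)_+,\qquad F^*(x,y,1)=F(x,y,1).
$$

The function ℓ is convex, both returns take values in $[-7/4,1/2]$, and all feasible choices lie in $X_\rho$. Hence both problems satisfy Hypotheses 1–3.

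We have $\|F-F^*\|\le a^2\le\varepsilon$. The exact Bellman operator of the first problem, together with an exact maximizer, is therefore an implementation of both problems with $\tau=2\varepsilon$.

*Reduction to one choice.* We have $v(y,0)=-\frac12y^2-U(\ell(y))$, where

$$
U(t)=\min\sum_{j\ge0}\beta^j\Big[\rho^{-1}(y_j-y_{j+1})_++\tfrac\beta2y_{j+1}^2\Big].
$$

The minimum is over sequences with $y_0=t$ and $(y_j-\rho)_+\le y_{j+1}\le1-\rho$. The function $U$ is convex, and $U(0)=0$. The choice $g(x,1)$ minimizes

$$
\tfrac12(y+s)^2+U(\ell(y))\quad\text{over }|y|\le1-\rho.\tag{9}
$$

The same description holds for $g^*(x,1)$, with a function $U^*$ in which $\frac\beta2y^2$ is replaced by $\beta[\frac12y^2+a(a-y)_+]$.

*The second problem.* The last expression is smallest at $y=a$. For $t\le a$, the sequence $y_1=y_2=\dots=a$ is feasible and makes every term $(y_j-y_{j+1})_+$ vanish. So $U^*$ takes its minimum value on all of $[0,a]$. Since $\ell(-s)=a$ and $s\le1-\rho$, we get $g^*(x,1)=-s$.

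*The first problem.* Put $\pi=a/(4\zeta^2)$. Then $\pi\rho\le1$ and $(1-\beta)\pi\le a/4$. Along a feasible sequence,

$$
\rho^{-1}(y_j-y_{j+1})_+\ge\pi(y_j-y_{j+1}).
$$

This also holds for $\rho=0$, since then $y_{j+1}\ge y_j$. Next,

$$
\sum_{j\ge0}\beta^j(y_j-y_{j+1})=t-(1-\beta)\sum_{j\ge0}\beta^jy_{j+1}.
$$

Since $\beta\ge1/2$, we have $\frac\beta2y^2-\pi(1-\beta)y\ge-\pi^2(1-\beta)^2$ for every $y$. Combining these facts,

$$
U(t)\ge\pi t-(1-\beta)\pi^2\ge\frac{\pi a}{4}=\frac{s^2}{16}\qquad\text{for }t\ge a/2.\tag{10}
$$

Write $g(x,1)=-\sigma$. If $\sigma\le s/2$, then $s-\sigma\ge s/2$. Suppose instead that $\sigma>s/2$, and compare $-\sigma$ with $-(1-\lambda)\sigma$ in (9), for small $\lambda>0$. Convexity gives $U((1-\lambda)\zeta\sigma)\le(1-\lambda)U(\zeta\sigma)$. Dividing the resulting inequality by λ and letting $\lambda\downarrow0$, we obtain from (10)

$$
\sigma(s-\sigma)\ge U(\zeta\sigma)\ge s^2/16 .
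$$

This forces $\sigma<s$ and then $s-\sigma\ge s/16$.

In both cases $\|g-g^*\|\ge s/16\ge R/64$. A procedure given the common implementation returns the same estimate for both problems. The triangle inequality completes the proof. ∎

### Proof of Theorem 3.2

Let $\ell(x)=x_++x_-^2$, which is convex, and let $Y=[-1,1]$. The hypotheses are then immediate.

To treat both parts together, replace $\frac12x^2$ in $F$ by a strongly convex $C^1$ function φ with $\varphi'(0)\le0\le\varphi'(1)$. Write $[t]=\min\{1,t_+\}$ and $v_n=T^n0$.

*Marginal values.* We claim that $v_n$ is $C^1$ on $Y$, that $p_n=-v_n'$ satisfies $p_n(0)\le0\le p_n(1)$, and that

$$
p_{n+1}(x)=\varphi'(x)+\ell'(x)\,[\beta p_n(\ell(x))]\qquad(x\in Y).\tag{11}
$$

At $x=0$ the second term is read as zero.

The first two assertions hold for $n=0$. Assume them for $n$. On $Y\times Y$ the last term of $F$ vanishes, so $v_{n+1}=-\varphi+\Phi\circ\ell$ on $Y$, where

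$$
\Phi(t)=\max_{y\in Y}\{-(t-y)_++\beta v_n(y)\},\qquad t\in[0,1].
$$

Let $y_0\in[0,1]$ be a zero of $p_n$, and let $y_1$ be the largest point of $[0,1]$ at which $\beta p_n\le1$. Since $p_n$ is nondecreasing, the projection of $t$ onto $[y_0,y_1]$ is a maximizer. Hence $-\Phi'(t)=[\beta p_n(t)]$, which vanishes at $t=0$. This gives (11) and the first two assertions for $n+1$.

On $[0,1]$, equation (11) yields $[\beta p_n]=[\beta H_n\varphi']$ by induction. The upper truncation causes no difficulty, because $\beta H_n\varphi'\ge1$ implies $\beta(\varphi'+1)\ge1/H_n+\beta\ge1$. Consequently,

$$
p_n(-s)=\varphi'(-s)-2s\,[\beta H_{n-1}\varphi'(s^2)]\qquad(0\le s\le1,\ n\ge1).\tag{12}
$$

These derivatives converge uniformly. So (12) also holds for $-v'$, with $H_\infty$ in place of $H_{n-1}$.

*From marginal values to policies.* For $x\in[-4,-3]$, a greedy choice for $V$ maximizes $-\frac12(y-x-3)^2+\beta V(y)$ over $Y$.

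Let $p=-v'$ for the original problem, where $\varphi(x)=x^2/2$. Then

$$
p(-s)=-s-2\min\{s,\beta H_\infty s^3\}.
$$

So $\Psi(y)=y+\beta p(y)$ is 8-Lipschitz on $[-1,0]$, with $\Psi(-1)\le-1$ and $\Psi(0)=0$. For $x\in[-4,-3]$, the choice $g(x)$ lies in $[-1,0]$ and solves $\Psi(g(x))=x+3$.

Now let $V$ be either $v_n$, with $n\geq1$, or the value function of a perturbed problem. Let $\hat p=-V'$ and let $\hat g$ be its greedy policy. Suppose that $0<s\le1/4$ and $-3s\le\hat p(-s)\le0$. At the point $x=-3-s+\beta\hat p(-s)\in[-4,-3]$, the first-order condition gives $\hat g(x)=-s$. Hence

$$
\|g-\hat g\|\ge\tfrac18\,|\Psi(g(x))-\Psi(-s)|\ge\tfrac1{16}\,|\hat p(-s)-p(-s)|.\tag{13}
$$

**(a)** Put $a=\sqrt\varepsilon/16$, $b=\max\{a,(1-\beta)/8\}$ and $s=\sqrt b\le1/4$. Define $F^*$ by taking

$$
\varphi'(x)=x-\big(a-\tfrac12|x-b|\big)_+ .
$$

Then φ is strongly convex with modulus $1/2$, and $\varphi'(0)\le0\le\varphi'(1)$. The subtracted function has integral $2a^2$. So the constant of integration can be chosen to give $\|F-F^*\|\le a^2\le\varepsilon$.

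We have $\varphi'(-s)=-s$ and $\varphi'(b)=b-a$. By (12), $-3s\le\hat p(-s)\le0$ and

$$
|\hat p(-s)-p(-s)|=2\sqrt b\,\big([\beta H_\infty b]-[\beta H_\infty(b-a)]\big)=2\sqrt b\,\min\Big\{1,\frac{\beta a}{1-\beta}\Big\}.
$$

The last equality holds because either $b=a$ or $\beta H_\infty b\le1$.

This quantity is at least $\sqrt a$ if $a\ge1-\beta$, and at least $a/\sqrt{8(1-\beta)}$ otherwise. In both cases it is at least $a/\sqrt{8(1-\beta+a)}$. Now apply (13).

**(b)** Take $\hat p=p_n$ for the original problem, and $s=1/(4\sqrt n)$. Then $\beta H_{n-1}s^2\le1/16$. For $n\le1/(1-\beta)$ we have $\beta^n\ge\beta^{1/(1-\beta)}\ge1/4$, so

$$
\beta(H_\infty-H_{n-1})s^2=\frac{\beta^n}{16n(1-\beta)}\ge\frac1{64}.
$$

By (12), $-3s\le p_n(-s)\le0$ and $|p_n(-s)-p(-s)|\ge s/32$. Then (13) gives $\|g-g_n\|\ge1/(2048\sqrt n)$. ∎

### Proof of Proposition 4.1

From $x\ge0$ every feasible path is nonnegative, and $F$ decreases in both arguments on nonnegative pairs. So $g(x)=x/2$ and $v(x)=-Mx^2/2$ for $x\ge0$, where $M=13/(4-\beta)\le13/3$. For $0<\delta\le1$, the first-order condition gives

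$$
g(-\delta)=\frac{\delta}{1+\beta M}\ge\frac{3\delta}{16}.
$$

Choose $j$ with $\beta^j\le1/2$, and $r>0$ with $2^jr\le\sqrt\varepsilon/32$. Define

$$
\widetilde TV=TV+e,\qquad e(x)=\varepsilon\min\{1,(1-x/r)_+\},
$$

and let $\widetilde G$ be an exact maximizer. The operator $\widetilde T$ is the Bellman operator of the return $F+e$, so it has the stated properties. Also, $\tilde v_n$ is the optimal $n$-period value for this return.

Staying at zero shows that $\tilde v_n(0)\ge\varepsilon H_n$. A path starting at $y\ge2^jr$ stays in $[r,2]$ during its first $j$ periods, and $e$ vanishes there. Since $F\le0$ and $H_j\ge H_\infty/2$,

$$
\tilde v_n(y)\le\varepsilon\big(H_n-H_{\min\{n,j\}}\big)\le\tfrac12\varepsilon H_n\qquad(y\ge2^jr).
$$

Let $\delta=\frac12\min\{1,\sqrt{\varepsilon H_n}\}$. At $x=-\delta$, the choice $y=0$ yields at least $-\delta^2+\beta\varepsilon H_n$. Any choice $y\ge2^jr$ yields at most $-\frac12\delta^2+\frac12\beta\varepsilon H_n$, which is smaller because $\delta^2<\beta\varepsilon H_n$.

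Thus $\tilde g_n(-\delta)<2^jr\le\delta/16$, and $\|g-\tilde g_n\|\ge\delta/8$. ∎

### Proof of Theorem 4.2 and Corollary 4.3

Inequality (4) follows from Lemmas A.3 and A.5.

For (3), take $\mu=\nu=\varepsilon/K$ and $r=2\sqrt{\varepsilon/\eta}$. Since $\varepsilon\le K/2$, we have $\nu\Delta\le r$. So Lemma A.2 applies with $\theta=\nu\rho/(2r)=\gamma/4\le1/4$. For concave $W$ with $\|W-TV\|\le\varepsilon$, it gives

$$
D_\mu(W)\le\max\Big\{\beta D_\mu(V),\ \frac{\beta D_\mu(V)+4\varepsilon}{1+\theta}\Big\}.\tag{14}
$$

Let $d=4\varepsilon/(1-\beta+\theta)$. Then

$$
\beta d+4\varepsilon=(1+\theta)d\le\frac{5\varepsilon}{1-\beta+\gamma/4}.
$$

By (14), Lemma A.4 and induction,

$$
D_\mu(\tilde v_n)\le d+\frac{K\beta^n}{1-\beta}.
$$

Lemma A.3, with $V=\tilde v_{n-1}$ and $W=\tilde v_n$, now gives (3).

For the corollary, take $W=V+a$. Adding a constant changes neither $D_\mu$ nor the τ-greedy policies. So (14) forces $D_\mu(V)\le d$, and Lemma A.3 gives the result. ∎

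## References

[1] Bray, R. L. *Strong Convergence and Dynamic Economic Models,* Quantitative Economics Vol. 10, pp. 43–65, 2019.

[2] Engl, H. W., M. Hanke and A. Neubauer *Regularization of Inverse Problems,* Kluwer, 1996.

[3] Fukushima, K. and Y. Waki *A Polyhedral Approximation Approach to Concave Numerical Dynamic Programming,* Journal of Economic Dynamics and Control Vol. 37, 2013.

[4] Girardeau, P., V. Leclère and A. B. Philpott *On the Convergence of Decomposition Methods for Multistage Stochastic Convex Programs,* Mathematics of Operations Research Vol. 40, pp. 130–145, 2015.

[5] Jiang, N., A. Kulesza, S. Singh and R. Lewis *The Dependence of Effective Planning Horizon on Model Accuracy,* Proceedings of AAMAS, 2015.

[6] Judd, K. L. and A. Solnick *Numerical Dynamic Programming with Shape-Preserving Splines,* manuscript, 1994.

[7] Leclère, V. *SDDP Has Polynomial Iteration Complexity in the Horizon,* arXiv:2610.12713, 2026.

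[8] Li, H. *Numerical Policy Error Bounds for η-Concave Stochastic Dynamic Programming with Non-interior Solutions,* Computational Economics Vol. 46, 2015.

[9] Maldonado, W. L. and B. F. Svaiter *On the Accuracy of the Estimated Policy Function Using the Bellman Contraction Method,* version of September 27, 2001.

[10] Maldonado, W. L. and B. F. Svaiter *Hölder Continuity of the Policy Function Approximation in the Value Function Approximation,* Journal of Mathematical Economics Vol. 43, 2007.

[11] McKenzie, L. W. *Optimal Economic Growth, Turnpike Theorems and Comparative Dynamics,* in Handbook of Mathematical Economics Vol. III, North-Holland, 1986.

[12] Micchelli, C. A. and T. J. Rivlin *A Survey of Optimal Recovery,* in Optimal Estimation in Approximation Theory, Plenum, 1977.

[13] Petrik, M. and B. Scherrer *Biasing Approximate Dynamic Programming with a Lower Discount Factor,* Advances in Neural Information Processing Systems 21, 2008.

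[14] Santos, M. *Accuracy of Numerical Solutions Using the Euler Equation Residuals,* Econometrica Vol. 68, pp. 1377–1402, 2000.

[15] Santos, M. and J. Vigo-Aguiar *Analysis of a Numerical Dynamic Programming Algorithm Applied to Economic Models,* Econometrica Vol. 66, pp. 409–426, 1998.

[16] Scherrer, B. and B. Lesner *On the Use of Non-Stationary Policies for Stationary Infinite-Horizon Markov Decision Processes,* Advances in Neural Information Processing Systems 25, 2012.

[17] Stokey, N. and R. Lucas with E. Prescott *Recursive Methods in Economic Dynamics,* Harvard University Press, 1989.
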